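\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\ds}{\delta_{\mathrm S}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Xin}{\mathcal X_{\mathrm{in}}}
\newcommand{\Xout}{\mathcal X_{\mathrm{out}}}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bt}{\bm t}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\be}{\bm e}
\newcommand{\bc}{\bm c}
\newcommand{\bA}{\bm A}
\newcommand{\bE}{\bm E}
\newcommand{\bI}{\bm I}
\newcommand{\bK}{\bm K}
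\newcommand{\bM}{\bm M}
\newcommand{\bP}{\bm P}
\newcommand{\bU}{\bm U}
\newcommand{\bZ}{\bm Z}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bOmega}{\bm\Omega}
\newcommand{\bGamma}{\bm\Gamma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Robust Subspace Recovery from $\sqrt N$ Inliers\\ among Anisotropic Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider robust subspace recovery with arbitrary inliers and with outliers drawn from an unknown anisotropic distribution. The outlier directions may have any density whose logarithmic gradient is a rational function of bounded degree without poles on the sphere. This includes all centered elliptical distributions, and hence the generalized haystack model. Given $N$ points, our algorithm recovers the subspace exactly from about $\sqrt N$ inliers in general position, in time nearly linear in $N$. The omitted factors are polynomial in the dimension, the conditioning of the outliers and $\log N$. The algorithm needs no initialization, works in every codimension, and has a variant that is stable under noise. The exponent $1/2$ is optimal for efficient statistical query algorithms. We also show that the subspace-constrained Tyler's estimator has no comparable guarantee: the known order of its basin of attraction is sharp, and initialization by Tyler's M-estimator can fail at every dimension-scaled signal-to-noise ratio below one.
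\end{abstract}

\section{Introduction}

Robust subspace recovery (RSR) seeks a $d$-dimensional subspace $L_*\subset\R^D$ that contains $n_1$ inliers hidden among $n_0$ outliers. Its difficulty is measured by the dimension-scaled signal-to-noise ratio
\[
\ds=\frac{n_1/d}{n_0/(D-d)}.
\]
The subspace-constrained Tyler's estimator (STE)~\cite{Yu} was designed for the hard regime $\ds<1$. Lerman and Zhang~\cite{LZ} proved that it succeeds there when well initialized. Even for Gaussian outliers, however, they could supply an inexpensive initialization only when $\ds$ is close to one.

The obstacle is anisotropy. Inliers on a hyperplane change the second moments of the data in proportion to their fraction, and an unknown outlier covariance can cause the same change. We remove this ambiguity by using the differential equations that the outlier density satisfies. The equations are unknown, but the set on which the data violate them can be located by one eigenvector computation.

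\subsection{Previous Relevant Theories}

For data in general position, Hardt and Moitra~\cite{HM} recover $L_*$ when $\ds>1$. They also prove that the worst-case problem is Small Set Expansion hard when $\ds<1$. Tyler's M-estimator (TME)~\cite{Ty} attains the same threshold~\cite{Zh,LZ26}. For randomly perturbed data, Bhaskara et al.~\cite{BCPV} reach the inlier fraction $(d/D)^m$ in time $D^{O(m)}$. For a hyperplane, this allows only an $O(m/D)$ fraction of outliers.

The generalized haystack model~\cite{MZL} has Gaussian inliers and Gaussian outliers with arbitrary covariances. If the outliers are isotropic, any fixed inlier fraction suffices for large samples~\cite{MZL}. For general covariances and $D-d>2$, Lerman and Zhang~\cite{LZ} show that STE initialized by TME (TME+STE) succeeds asymptotically when $\delta_0\le\ds<1$, where $\delta_0$ depends on the condition numbers. For smaller $\ds$ they require an initial angle of order $\ds$. They leave open whether this order is optimal, and they ask for initializers under weaker assumptions.

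List-decodable methods~\cite{BK,RY,IK} allow arbitrary outliers. They impose distributional assumptions on the inliers, and for high accuracy the exponent of their running time grows as the inlier fraction decreases. Moment methods~\cite{TCDO,KMV} can separate the two components when both are Gaussian or elliptical. One could also estimate the outlier covariance robustly~\cite{DK}, treating the inliers as contamination. For a hyperplane, the resulting error bound is at least as large as the signal.

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is an algorithm whose output is a subspace of $L_*$ that contains all but about $\sqrt N$ of the inliers, with no assumption on their arrangement in $L_*$. It is the first polynomial-time guarantee that we know of for a hyperplane with a small fraction of arbitrary inliers, even when the outliers are Gaussian with unknown covariance. It covers the whole range $\ds<\delta_0$ of the generalized haystack model, with finite samples and in all codimensions (Corollary~\ref{cor:hay}). Theorem~\ref{thm:noisy} treats noisy inliers. Both theorems follow from a construction that cancels the outliers (Theorem~\ref{thm:cancel}).

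Proposition~\ref{prop:sq} shows that the order $\sqrt N$ is necessary for efficient statistical query algorithms. Proposition~\ref{prop:ste} answers the question in~\cite{LZ} about the basin of STE and shows that TME+STE has a genuine cutoff.

\textbf{Sources of the technique:} Integration by parts against an unnormalized density is the basis of score matching~\cite{Hy,MKL}. Differential equations fitted to exact moments have been used to locate jumps and boundaries of piecewise smooth densities~\cite{Ba,LP,BJL}. We adapt that idea to an arbitrary singular component and prove stability under sampling. Our second step is a high-order form of the sideband subtraction used in experimental physics. The rank-one stretching in the third step and its determinant potential follow~\cite{DV}, and the final dependence test is from~\cite{HM}.

\subsection{Inlier--Outlier Models and Notation}\label{sec:model}

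We assume $1\le d<D$ and $N=n_0+n_1\ge2$, and we normalize the data $\cX=\Xin\cup\Xout$ to the unit sphere $\Sph\subset\R^D$. Repeated points are counted separately. We write $\bP_L$ for the orthogonal projector onto $L$, $\angle(L,L')$ for the largest principal angle, and $\sigma_i(\cdot)$ for the $i$-th largest eigenvalue.

Let $\mu$ be the uniform probability measure on $\Sph$, with norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Let $\cP_m$ be the space of restrictions to $\Sph$ of polynomials of degree at most $m$. For a pair $a=(i,j)$ with $i<j$, put
\[
\partial_a=x_i\frac{\partial}{\partial x_j}-x_j\frac{\partial}{\partial x_i}.
\]
These operators generate rotations. They preserve $\cP_m$ and satisfy $\int\partial_af\,d\mu=0$ and $\sum_a(\partial_af)^2=\|\nabla f\|^2$, where $\nabla$ is the spherical gradient. For orthonormal $\bx,\bt$, we write $\bc_{\bx,\bt}(\theta)=\cos\theta\,\bx+\sin\theta\,\bt$.

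\begin{definition}
Let $k\ge1$ be an integer and let $\kappa\ge1$. A smooth positive probability density $\varrho$ with respect to $\mu$ has \emph{type $(k,\kappa)$} if there are $W,V_a\in\cP_k$ such that
\begin{equation}\label{eq:type}
W\,\partial_a\varrho=-V_a\,\varrho,\qquad 1\le W\le\kappa,\qquad |V_a|\le\kappa\qquad\text{for all }a.
\end{equation}
\end{definition}

Throughout, the outliers are i.i.d.\ with a law $Q$ whose density has type $(k,\kappa)$. The algorithm knows $k$ and $\kappa$, but not $\varrho$, $W$ or $V_a$. Our bounds are stated in terms of
\[
\Lambda=k\kappa D\log_2N.
\]

\textbf{Examples:} Consider a centered elliptical vector whose shape matrix $\bOmega$ has condition number $\kappa_{\mathrm{out}}$. Its direction has density proportional to $W^{-D/2}$, where $W=\sigma_1(\bOmega)\,\bx^\top\bOmega^{-1}\bx$. Taking $V_a=\frac D2\partial_aW$ shows that it has type $(2,D\kappa_{\mathrm{out}})$.

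A density proportional to $e^{-U}$ with $U\in\cP_k$ has type $(k,1+k\|U\|_\infty)$, with $W=1$ and $V_a=\partial_aU$. This covers the von Mises--Fisher and Bingham laws, as well as multimodal laws with interactions of order $k$.

\subsection{Structure of the Rest of the Paper}

Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} discusses their limitations. Two auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\section{Brief Review of STE and Description of the Algorithm}\label{sec:alg}

Given a positive definite $\bSigma$, both TME and STE form
\begin{equation}\label{eq:tyler}
\bZ=\sum_{\bx\in\cX}\frac{\bx\bx^\top}{\bx^\top\bSigma^{-1}\bx}.
\end{equation}
Up to scaling, the next TME iterate is $\bZ$. The next STE iterate is obtained by replacing the $D-d$ smallest eigenvalues of $\bZ$ by $\gamma$ times their average, where $0<\gamma<1$. Our algorithm first builds a signed sample, using an accuracy parameter $0<\eta\le1/2$. It then applies a related shrinkage iteration to that sample.

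\textbf{Step 1 (locating polynomial):} For $p\in\cP_{3k}$ and $q=(q_a)$ with $q_a\in\cP_{3k}$, define
\begin{equation}\label{eq:R}
R_a^{p,q}(f)=\sum_{\bx\in\cX}\big[\partial_a(pf)-q_af\big](\bx),\qquad
\mathcal E(p,q)^2=\sum_a\ \sup_{f\in\cP_{7k},\ \|f\|_2\le1}R_a^{p,q}(f)^2.
\end{equation}
Minimize the quadratic form $\mathcal E^2$ subject to $\|p\|_2^2+\sum_a\|q_a\|_2^2=1$. This is an eigenvector problem.

\textbf{Step 2 (signed sample):} Set $c_0=10^{-3}$, $s=\lceil\log_2N\rceil$, and
\[
h_0=\frac1{16k\kappa Ds},\qquad
\tau=\Big(\frac{c_0h_0\eta}{8sD}\Big)^{6k},\qquad
w_j=(-1)^j\binom{2s}{s+j}\Big/\binom{2s}{s}\quad(|j|\le s).
\]
Thus $w_0=1$ and $|w_j|\le1$. For each $\bx_i\in\cX$, independently draw a uniform unit vector $\bt_i\perp\bx_i$ and a uniform $h_i\in[(1-1/D)h_0,h_0]$. Put $\by_{ij}=\bc_{\bx_i,\bt_i}(jh_i)$, so that $\by_{i0}=\bx_i$. With $\cZ=\{|p|\le\tau\|p\|_2\}$, define the signed measure
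\begin{equation}\label{eq:nu}
\nu=\sum_i\sum_{|j|\le s}w_j\,\mathbf 1_{\cZ}(\by_{ij})\,\delta_{\by_{ij}}.
\end{equation}
The copies of the outliers nearly cancel on average, because the $w_j$ form a finite difference of high order. The inliers survive, because most of them lie in the thin set $\cZ$ while most of their displaced copies do not.

\textbf{Step 3 (shrinkage):} Start from $\bA=\bI$ and repeat the following $T=\lceil14D\ln N\rceil$ times. Find a unit eigenvector $\bu$ for the smallest eigenvalue of
\begin{equation}\label{eq:signed}
\int\frac{\bA\bx\bx^\top\bA^\top}{\|\bA\bx\|^2}\,d\nu(\bx),
\end{equation}
and replace $\bA$ by $(\bI+\bu\bu^\top)\bA$. Let $\bv$ be a top right singular vector of the final $\bA$.

The matrix \eqref{eq:signed} is the signed version of \eqref{eq:tyler} in the coordinates that whiten $\bSigma=(\bA^\top\bA)^{-1}$. In these coordinates the update shrinks one eigenvalue of $\bSigma$ by the factor $1/4$.

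\textbf{Step 4 (dependence test):} Split the data into blocks of $D$ points, ignoring the remainder. Do the same with the points that satisfy $|\bv^\top\bx|\le N^{-6}$. Return a point that lies in the span of the other points of its block, if there is one.

\textbf{The complete algorithm:} Start from $\hat L=\{\bm0\}$. In each round, apply Steps 1--4 to $\cX\setminus\hat L$ with $\eta=1/(24D)$, fresh randomness, and the original value of $N$. If a point is returned, adjoin it to $\hat L$. Otherwise output $\hat L$.

We count real arithmetic operations and random draws, and we charge polynomial cost for an eigendecomposition. Since $\dim\cP_m\le(D+1)^m$ and there are at most $D+1$ rounds, the total cost is $N\Lambda^{O(k)}$.

\section{Statement and Discussion of the Recovery Theory}\label{sec:theory}

In each statement, $C$ is a sufficiently large absolute constant.

\subsection{A Key Result: Cancellation of the Outliers}

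The signed sample can stand in for the unknown set of inliers in every average of bounded complexity. This remains true when the inliers lie near an algebraic hypersurface.

\begin{theorem}\label{thm:cancel}
Let $\Phi$ be a fixed class of functions $\Sph\to[-1,1]$ of VC-subgraph dimension at most $v$, where $v\ge1$. Suppose that some $\ell\in\cP_k$ with $\|\ell\|_\infty\le\kappa$ satisfies $|\ell|\le\epsilon$ and $\|\nabla\ell\|\ge1/2$ at every inlier, and that
\[
n_1\ge(\Lambda/\eta)^{Ck}\sqrt{vN},\qquad \epsilon\le(\eta/\Lambda)^{Ck},\qquad n_0\ge\eta n_1.
\]
Then, with probability at least $1-3N^{-4}$,
\begin{equation}\label{eq:cancel}
\sup_{\phi\in\Phi}\Big|\int\phi\,d\nu-\sum_{\bx\in\Xin}\phi(\bx)\Big|\le\eta n_1.
\end{equation}
The inliers may be chosen after the outliers are seen, provided they are chosen before Step~2 is run. The parameter $N$ may be any fixed upper bound on $n_0+n_1$.
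\end{theorem}

As usual, $\Phi$ is assumed to be regular enough for the suprema to be measurable. The classes that we use are semialgebraic.

\subsection{Theory for the Noiseless Case}

\begin{theorem}\label{thm:main}
Let $\Xin$ be any fixed collection of unit vectors in $L_*$, and let the outliers be i.i.d.\ with a density of type $(k,\kappa)$. With probability at least $1-1/N$, the algorithm of Section~\ref{sec:alg} outputs a subspace $\hat L\subseteq L_*$ with
\[
|\Xin\setminus\hat L|<\Lambda^{Ck}\sqrt N.
\]
In particular, $\hat L=L_*$ if every proper subspace of $L_*$ misses at least $\Lambda^{Ck}\sqrt N$ inliers.
\end{theorem}

The algorithm uses neither $d$ nor $n_1$, and no condition number of the inliers appears. If the inlier TME exists, as assumed in~\cite{LZ}, every proper subspace of $L_*$ misses at least $n_1/d$ inliers. If the inliers are in general position in $L_*$, it misses at least $n_1-d+1$.

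\subsection{Theory for the Noisy Case}

Suppose now that
\begin{equation}\label{eq:noisy}
\dist(\bx,L_*)\le\epsilon\quad(\bx\in\Xin),\qquad
\sigma_d\Big(\frac1{n_1}\sum_{\bx\in\Xin}\bP_{L_*}\bx\bx^\top\bP_{L_*}\Big)\ge\lambda>0,
\end{equation}
where $d$, $\epsilon$ and $\lambda$ are known. Compute $\nu$ once, with $\eta=\lambda/12$. Put $\theta_j=3^{-j}+3\epsilon/\sqrt\lambda$, let $L^{(0)}$ be any $d$-subspace, and let $L^{(j+1)}$ be spanned by the top $d$ eigenvectors of
\begin{equation}\label{eq:trim}
\int\bx\bx^\top\,\mathbf 1\{\dist(\bx,L^{(j)})\le2\theta_j\}\,d\nu(\bx).
\end{equation}

\begin{theorem}\label{thm:noisy}
Assume \eqref{eq:noisy}, $\ds\le1$, $n_1\ge(\Lambda/\lambda)^{Ck}\sqrt N$ and $\epsilon\le(\lambda/\Lambda)^{Ck}$. With probability at least $1-1/N$,
\[
\sin\angle(L^{(j)},L_*)\le3^{-j}+\frac{3\epsilon}{\sqrt\lambda}\qquad\text{for all }j\ge0.
\]
\end{theorem}

The admissible noise level does not depend on the inlier fraction. The outliers within distance $\epsilon$ of $L_*$ may therefore greatly outnumber the inliers.

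\subsection{Implications for the Generalized Haystack Model}

In this model the inliers are centered Gaussian vectors whose covariance has range $L_*$. The outliers are independent centered Gaussian vectors whose covariance $\bOmega$ has condition number $\kappa_{\mathrm{out}}$. The inliers are almost surely in general position in $L_*$. Conditioning on them and applying Theorem~\ref{thm:main} with type $(2,D\kappa_{\mathrm{out}})$ gives the following.

\begin{corollary}\label{cor:hay}
In the generalized haystack model with any $1\le d<D$, the algorithm outputs $L_*$ with probability at least $1-1/N$ whenever $n_1\ge(D\kappa_{\mathrm{out}}\log_2N)^C\sqrt N$.
\end{corollary}

Thus every positive limiting value of $\ds$ is admissible, and $\ds$ may tend to zero almost as fast as $N^{-1/2}$.

\textbf{On the order $\bm{\sqrt N}$:} A statistical query algorithm~\cite{Ke} sees a distribution only through averages. Given $\phi:\Sph\to[0,1]$ with mean $m$, the oracle $\mathrm{VSTAT}(N)$ of~\cite{FG} may return any number within $\max\{1/N,\sqrt{m(1-m)/N}\}$ of $m$. Let $\mu_L$ be the uniform probability measure on $\Sph\cap L$.

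\begin{proposition}\label{prop:sq}
Let $d\ge D/2$, let $L_*$ be uniformly random, and let the data distribution be $\alpha\mu_{L_*}+(1-\alpha)\mu$ with $\alpha N\le\sqrt N/4$. Consider any algorithm that makes at most $J$ queries to $\mathrm{VSTAT}(N)$. With probability at least $1-J2^{-D}$, the oracle can answer every query $\phi$ by $\int\phi\,d\mu$, which does not depend on $L_*$.
\end{proposition}

A similar quadratic dependence on the inlier fraction is known for regression with oblivious contamination~\cite{DG}. Proposition~\ref{prop:sq} concerns a restricted model of computation, and restricted models can misjudge RSR~\cite{JV}.

\textbf{On the limits of STE:} By \emph{population STE} we mean the iteration in which the sum in \eqref{eq:tyler} is replaced by its expectation. We denote its subspaces by $\hat L^{(j)}$.

\begin{proposition}\label{prop:ste}
Let $d=1$ and $D\ge4$.
\begin{enumerate}
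\item[(a)] There are $\bOmega$ and $L_*$ with the following property. Let $0<\ds\le1/512$, $0<\gamma<1$ and $\omega>0$, and start population STE from $\bP_{\hat L^{(0)}}+\omega\bI$. If $\sin\angle(\hat L^{(0)},L_*)\ge16\ds$, then $\sin\angle(\hat L^{(j)},L_*)\ge16\ds$ for all $j$.
\item[(b)] For every $0<\ds<1$, there are $\bOmega$ and $L_*$ such that population STE, started from the population TME, has $\hat L^{(j)}\perp L_*$ for all $j\ge1$ and all $0<\gamma<1$.
\end{enumerate}
\end{proposition}

By (a), the basin of order $\ds$ certified in~\cite{LZ} cannot in general be enlarged beyond a constant factor. By (b), no cutoff $\delta_0<1$ works for all covariances.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cancel}}

We first collect estimates for polynomials and for the outlier density. We then show that the polynomial from Step~1 is small on the inliers, and finally bound the error of the signed sample.

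\subsubsection{Notation and Auxiliary Propositions}

We write $A\lesssim B$ if $A\le\Lambda^{C'k}B$ for an absolute constant $C'$. The constant $C$ of the theorem is chosen after all such constants.

By rotation invariance, the squares of an orthonormal basis of $\cP_m$ sum to the constant $\dim\cP_m$. Also, $f\in\cP_m$ is a trigonometric polynomial of degree at most $m$ on each great circle. The Cauchy--Schwarz and Bernstein inequalities therefore give
\begin{equation}\label{eq:basic}
\|f\|_2\le\|f\|_\infty\le(D+1)^{m/2}\|f\|_2,\qquad |\partial_af|\le\|\nabla f\|\le m\|f\|_\infty.
\end{equation}
For $m\le10k$, we use these bounds without comment.

The first lemma says that a short random step leaves a thin sublevel set of a polynomial, wherever the step starts.

\begin{lemma}\label{lem:step}
Let $0\ne f\in\cP_m$ with $m\ge1$, let $\bx\in\Sph$, and let $0<b,\zeta\le1$. Let $\bt\perp\bx$ be a uniform unit vector, and let $\theta$ be independent and uniform on $[(1-1/D)b,b]$. Then
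\[
\Pr\big(|f(\bc_{\bx,\bt}(\theta))|\le(c_0b\zeta/D)^{2m}\|f\|_\infty\big)\le\zeta.
\]
\end{lemma}

\begin{lemma}\label{lem:density}
Let $\varrho$ have type $(k,\kappa)$. For fixed $\theta$, let $\varrho_\theta$ be the density of $\bc_{\bx,\bt}(\theta)$, where $\bx\sim Q$ and $\bt\perp\bx$ is a uniform unit vector.
\begin{enumerate}
\item[(a)] For $0\ne f\in\cP_m$, $m\ge1$ and $0<\zeta\le1$,
\[
Q\big(|f|\le(c_0\zeta/(3\kappa D^2))^{2m}\|f\|_\infty\big)\le\zeta.
\]
Consequently, $\|f\|_\infty^2\|g\|_\infty^2\lesssim\E_Q[f^2g^2]$ for $f,g\in\cP_{10k}$.
\item[(b)] For $0<h\le h_0$, we have $\big|\sum_{|j|\le s}w_j\varrho_{jh}\big|\le4(2s+1)N^{-2}\varrho$ on $\Sph$.
\end{enumerate}
\end{lemma}

Since $\int\partial_a(Wf\varrho)\,d\mu=0$, equation \eqref{eq:type} gives, for every polynomial $f$,
\begin{equation}\label{eq:stein}
\E_Q\big[\partial_a(Wf)-V_af\big]=0.
\end{equation}
Apply Hoeffding's inequality to an orthonormal basis of $\cP_{10k}$. With probability at least $1-N^{-4}$, we obtain
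\begin{equation}\label{eq:conc}
\Big|\sum_{\bx\in\Xout}f(\bx)-n_0\E_Qf\Big|\lesssim\sqrt N\,\|f\|_\infty\qquad\text{for all }f\in\cP_{10k}.
\end{equation}
Put $\Delta=\sqrt N+n_1\epsilon$. The hypotheses of the theorem imply
\begin{equation}\label{eq:Delta}
\Delta\le2(\eta/\Lambda)^{Ck}n_1\le2\Lambda^{-Ck}n_0.
\end{equation}

\subsubsection{The Locating Polynomial}

\begin{proposition}\label{prop:locate}
Assume the hypotheses of Theorem~\ref{thm:cancel} and \eqref{eq:conc}. Then every minimizer $(p,q)$ in Step~1 satisfies $p\ne0$ and
\[
\sum_{\bx\in\Xin}p(\bx)^2\lesssim\Delta\,\|p\|_2^2.
\]
\end{proposition}

\begin{proof}
\textbf{Part I: The minimum is small.} Let $p^*=W\ell^2$ and $q^*_a=V_a\ell^2$, which belong to $\cP_{3k}$. For $f\in\cP_{7k}$, the summand of $R_a^{p^*,q^*}(f)$ is
\[
\partial_a(W\ell^2f)-V_a\ell^2f=\ell\big[2Wf\,\partial_a\ell+\ell\,\partial_a(Wf)-\ell V_af\big]\in\cP_{10k}.
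\]
It has mean zero under $Q$, by \eqref{eq:stein} applied to $\ell^2f$. Its absolute value at an inlier is $\lesssim\epsilon\|f\|_2$. Hence $\mathcal E(p^*,q^*)\lesssim\Delta$ by \eqref{eq:conc}.

The gradient hypothesis gives $\|\ell\|_\infty\ge1/(2k)$, so $1\lesssim\|p^*\|_2$. Comparing the minimizer with the normalized pair $(p^*,q^*)$ yields $\mathcal E(p,q)\lesssim\Delta$.

\textbf{Part II: The minimizer satisfies the outlier equations.} Let $G_a=Wq_a-pV_a\in\cP_{4k}$, so that $\|G_a\|_\infty\lesssim1$. Both $pG_a$ and $p^*G_a$ belong to $\cP_{7k}$. In the following difference, the terms $\partial_a(pp^*G_a)$ cancel:
\begin{equation}\label{eq:cross}
R_a^{p^*,q^*}(pG_a)-R_a^{p,q}(p^*G_a)=\sum_{\bx\in\cX}\ell(\bx)^2G_a(\bx)^2.
\end{equation}
By Part~I, the left side is $\lesssim\Delta\|G_a\|_\infty$. Discard the inliers on the right side, and apply Lemma~\ref{lem:density}(a) and \eqref{eq:conc} to $\ell^2G_a^2\in\cP_{10k}$. This gives
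\[
n_0\|G_a\|_\infty^2\lesssim n_0\E_Q[\ell^2G_a^2]\lesssim\Delta\|G_a\|_\infty+\sqrt N\|G_a\|_\infty^2\lesssim\Delta\|G_a\|_\infty.
\]
Therefore
\begin{equation}\label{eq:G}
n_0\|G_a\|_\infty\lesssim\Delta.
\end{equation}
Since $W\ge1$, we have $|q_a|\le\kappa|p|+|G_a|$. The normalization in Step~1 thus implies $1\lesssim\|p\|_2+\max_a\|G_a\|_\infty$. For large $C$, the last term can be absorbed by \eqref{eq:Delta} and \eqref{eq:G}. Hence $1\lesssim\|p\|_2$.

\textbf{Part III: The polynomial is small on the inliers.} Take $f_a=Wp\,\ell\,\partial_a\ell\in\cP_{6k}$, and let $S_a=\partial_a(pf_a)-q_af_a\in\cP_{9k}$. With $F_a=p^2\ell\,\partial_a\ell$, we can write $S_a$ in two ways:
\begin{align}
S_a&=\big[\partial_a(WF_a)-V_aF_a\big]-G_a\,p\,\ell\,\partial_a\ell,\label{eq:Sout}\\
S_a&=Wp^2(\partial_a\ell)^2+\ell\big[\partial_a(Wp^2\partial_a\ell)-q_aWp\,\partial_a\ell\big].\label{eq:Sin}
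\end{align}
By \eqref{eq:stein}, \eqref{eq:G} and \eqref{eq:Sout}, we have $n_0|\E_QS_a|\lesssim\Delta$. Thus \eqref{eq:conc} gives $|\sum_{\Xout}S_a|\lesssim\Delta$. Part~I gives $|\sum_{\cX}S_a|=|R_a^{p,q}(f_a)|\lesssim\Delta$, and so $|\sum_{\Xin}S_a|\lesssim\Delta$.

At an inlier, the second term of \eqref{eq:Sin} has absolute value $\lesssim\epsilon$. Summing over $a$ and over the inliers, we obtain
\[
\frac14\sum_{\bx\in\Xin}p(\bx)^2\le\sum_{\bx\in\Xin}W(\bx)p(\bx)^2\|\nabla\ell(\bx)\|^2\lesssim\Delta\lesssim\Delta\|p\|_2^2.\qedhere
\]
\end{proof}

\subsubsection{Completion of the Proof}

The error in \eqref{eq:cancel} has three sources.

\textbf{Inliers outside $\cZ$:} By Proposition~\ref{prop:locate} and Markov's inequality, their number is $\lesssim\Delta/\tau^2\lesssim\eta^{-12k}\Delta$.

\textbf{Displaced inliers inside $\cZ$:} Condition on the data, which determine $p$. For an inlier $\bx_i$ and $j\ne0$, apply Lemma~\ref{lem:step} with $m=3k$, $b=|j|h_0$ and $\zeta=\eta/(8s)$. It shows that $\Pr(\by_{ij}\in\cZ)\le\eta/(8s)$. The expected number of such pairs $(i,j)$ with $\by_{ij}\in\cZ$ is therefore at most $\eta n_1/4$. Different inliers contribute independent counts in $[0,2s]$. By Hoeffding's inequality, the excess over the mean is $\lesssim\sqrt N$ with probability at least $1-N^{-4}$.

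\textbf{Copies of the outliers:} Consider the fixed class
\[
\Psi=\big\{\phi\,\mathbf 1\{|f|\le1\}:\ \phi\in\Phi,\ f\in\cP_{3k}\big\},
\]
which contains $\phi\mathbf 1_{\cZ}$ for every $\phi\in\Phi$. The sets $\{|f|\le1\}$ have VC dimension $O(\dim\cP_{3k})$.

We use the standard uniform deviation bound, which follows from \cite[Theorems 2.6.7 and 2.14.1]{VW} and the bounded differences inequality. It applies to products of functions from two $[-1,1]$-valued VC-subgraph classes of total dimension $v'$. With probability at least $1-\beta$, all sums of such products over at most $N$ i.i.d.\ points lie within $O(\sqrt{N(v'+\log(1/\beta))})$ of their means.

For each $j$, the points $\by_{ij}$ with $\bx_i\in\Xout$ are i.i.d. Take $\beta=N^{-4}/(2s+1)$ and sum the deviations over $j$. The total deviation is $\lesssim\sqrt{vN}$, uniformly over $\Psi$. For $\psi\in\Psi$, Lemma~\ref{lem:density}(b) bounds the total weighted mean:
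\[
n_0\Big|\E_h\int\psi\sum_jw_j\varrho_{jh}\,d\mu\Big|\le\frac{4(2s+1)}N\lesssim1.
\]

Altogether, with probability at least $1-3N^{-4}$, the left side of \eqref{eq:cancel} is at most
\[
\frac{\eta n_1}4+\Lambda^{C'k}\big(\eta^{-12k}\Delta+\sqrt{vN}\big).
\]
For large $C$, this is at most $\eta n_1$, by \eqref{eq:Delta} and the lower bound on $n_1$. The two events concerning the outliers do not involve the inliers, and the third event was bounded conditionally on the data. Moreover, $N$ was used only as an upper bound on the number of points. This proves the final assertions of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{The output lies in $L_*$:} Each outlier has a density and is independent of the other points. Almost surely, no outlier lies in $L_*$ or in the span of $D-1$ other data points. Thus Step~4 returns only inliers, $\hat L\subseteq L_*$ throughout, and no outlier is removed.

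It remains to show that a round returns a point whenever the number $n$ of remaining inliers is at least $\Lambda^{Ck}\sqrt N$. In particular, we may assume that $N\ge\Lambda^{2Ck}$.

\textbf{Reduction:} It suffices that one of the two lists in Step~4 contains at least $n/2$ inliers and at most $\eta n=n/(24D)$ outliers. Such a list has more complete blocks than outliers. One of its blocks therefore consists of $D$ inliers, and these are linearly dependent because $d<D$.

If $n_0<\eta n$, the first list has this property. Suppose that $n_0\ge\eta n$. We show that the second list has it.

\textbf{The slab contains half of the inliers:} Let $\Phi$ consist of the functions $(\bu^\top\bA\bx)^2/\|\bA\bx\|^2$, with $\bA$ invertible and $\|\bu\|=1$. Their subgraphs are positivity sets of the functions $(\bu^\top\bA\bx)^2-t\|\bA\bx\|^2$ of $(\bx,t)$, which lie in a linear space of dimension at most $2D^2$. Hence $v=O(D^2)$. Theorem~\ref{thm:cancel} applies with $\epsilon=0$ and with $\ell$ a linear form of unit norm that vanishes on $L_*$.

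In any iteration of Step~3, test \eqref{eq:signed} on a unit vector orthogonal to $\bA L_*$. By \eqref{eq:cancel}, its smallest eigenvalue is at most $\eta n$. A second application of \eqref{eq:cancel} shows that the chosen eigenvector satisfies
\[
\frac1n\sum_{\bx\in\Xin\setminus\hat L}\frac{(\bu^\top\bA\bx)^2}{\|\bA\bx\|^2}\le2\eta.
\]
The update doubles $\det\bA$ and multiplies $\|\bA\bx\|^2$ by $1+3(\bu^\top\bA\bx)^2/\|\bA\bx\|^2$. After $T$ iterations, the numbers $\ln\|\bA\bx\|^2$ are therefore nonnegative, and their average over the remaining inliers is at most $6\eta T=T/(4D)$. At least half of them are at most $T/(2D)$. Since $\|\bA\|\ge(\det\bA)^{1/D}=2^{T/D}$, the corresponding inliers satisfy
\[
(\bv^\top\bx)^2\le\frac{\|\bA\bx\|^2}{\|\bA\|^2}\le\exp\big(-(2\ln2-\tfrac12)T/D\big)\le N^{-12}.
\]

\textbf{The slab contains few outliers:} Our lower bound on $N$ gives $N^2\ge3\kappa D^2/c_0$. Lemma~\ref{lem:density}(a), with $m=1$ and $\zeta=1/N$, then shows that $Q(|\bv^\top\bx|\le N^{-6})\le1/N$ for every unit $\bv$. These slabs have VC dimension $O(D)$. With probability at least $1-N^{-4}$, each of them contains at most $1+O(\sqrt{N(D+\log N)})\le\eta n$ outliers.

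At most $d$ rounds begin with inliers remaining. The total failure probability is at most $(3d+1)N^{-4}\le1/N$. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}

Since $\lambda\le1/d$ and $\ds\le1$, we have $n_0\ge\lambda n_1\ge\eta n_1$. Let $\Phi$ consist of the functions $g\,\mathbf 1\{g'\le1\}$ that are bounded by one in absolute value, where $g$ and $g'$ are quadratic forms. Then $v=O(D^2)$, and Theorem~\ref{thm:cancel} applies with $\ell$ a linear form of unit norm that vanishes on $L_*$. Assume \eqref{eq:cancel}. We prove $\sin\angle(L^{(j)},L_*)\le\theta_j$ by induction, the case $j=0$ being trivial.

Let $\bM$ be the matrix \eqref{eq:trim} divided by $n_1$. Write $\bM=\bM_{\mathrm{in}}+\bE$, where $\bM_{\mathrm{in}}=n_1^{-1}\sum_{\Xin}\bx\bx^\top$. Every inlier passes the test in \eqref{eq:trim}, because $\epsilon\le\theta_j$. Every unit vector that passes it lies within $3\theta_j$ of $L_*$. Applying \eqref{eq:cancel} to bilinear forms, divided by $3\theta_j$ when one argument is in $L_*^\perp$, gives
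\[
\|\bE\|\le\eta,\qquad\|\bP_{L_*^\perp}\bE\|\le3\eta\theta_j.
\]
Let the columns of $\bU$ be orthonormal top $d$ eigenvectors of $\bM$, so that $\bM\bU=\bU\bGamma$ with $\bGamma$ diagonal. Interlacing and Weyl's inequality give $\bGamma\succeq(\lambda-\eta)\bI$. Moreover, $\bU^\top\bM_{\mathrm{in}}\bU\preceq\bGamma+\eta\bI$, and therefore
\[
\|\bM_{\mathrm{in}}^{1/2}\bU\bGamma^{-1}\|^2\le\frac{\lambda}{(\lambda-\eta)^2}\le\frac4\lambda.
\]
Using $\|\bP_{L_*^\perp}\bM_{\mathrm{in}}^{1/2}\|\le\epsilon$, we conclude that
\[
\sin\angle(L^{(j+1)},L_*)=\|\bP_{L_*^\perp}\bM\bU\bGamma^{-1}\|
\le\frac{2\epsilon}{\sqrt\lambda}+\frac{3\eta\theta_j}{\lambda-\eta}
\le\frac{2\epsilon}{\sqrt\lambda}+\frac{\theta_j}3=\theta_{j+1}.
\]
This completes the induction. \qed

\subsection{Proof of Proposition~\ref{prop:sq}}

Let $B$ be the unit ball and let $L$ be a uniformly random $d$-subspace. The Busemann--Straus--Grinberg inequality~\cite{Gr,Ga} states that every bounded Borel set $K\subset\R^D$ satisfies
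\[
\E_L\Big(\frac{\mathrm{vol}_d(K\cap L)}{\mathrm{vol}_d(B\cap L)}\Big)^D\le\Big(\frac{\mathrm{vol}_D(K)}{\mathrm{vol}_D(B)}\Big)^d.
\]
Fix a query $\phi$, and put $m_0=\int\phi\,d\mu$ and $m_1=\int\phi\,d\mu_{L_*}$. Replacing $\phi$ by $1-\phi$ if necessary, we may assume $m_0\le1/2$. For $K=\{r\bx:\bx\in\Sph,\ 0\le r\le\phi(\bx)^{1/d}\}$, the inequality gives
\[
\E\,m_1^D\le\Big(\int\phi^{D/d}\,d\mu\Big)^d\le m_0^{D/2}.
\]
Thus $m_1\le2\sqrt{m_0}$ except with probability $2^{-D}$.

The true mean is $m=\alpha m_1+(1-\alpha)m_0$. By concavity, $m(1-m)\ge(1-\alpha)m_0(1-m_0)\ge m_0/4$. Outside the exceptional event,
\[
|m-m_0|\le2\alpha\sqrt{m_0}\le\sqrt{\frac{m_0}{4N}}\le\sqrt{\frac{m(1-m)}N},
\]
so $m_0$ is a valid answer. Now fix the randomness of the algorithm, and take a union bound over the queries that it makes when every answer is computed from $\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:ste}}

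Take $\bOmega=\diag(\beta,1,\dots,1)$ with $\beta$ large. The inverse of each STE iterate, and of the initial matrix in (a), is proportional to a matrix $\bK$ with eigenvalue one on $\hat L^\perp$ and an eigenvalue in $(0,1]$ on the current line $\hat L$.

\textbf{The outlier term:} Let $\bx=\bOmega^{1/2}\bm g$ with $\bm g$ standard Gaussian. Put $\bZ_{\mathrm{out}}=\E[\bx\bx^\top/\bx^\top\bK\bx]$ and $z=\be_1^\top\bZ_{\mathrm{out}}\be_1$. In a suitable orthonormal basis, $\bm g$ has coordinates $\xi_i$ with $\bx^\top\bK\bx=\sum_is_i\xi_i^2$, where $s_i=\sigma_i(\bK^{1/2}\bOmega\bK^{1/2})$. Since $\bOmega\succeq\bI$ and $D\ge4$, we have $\beta\ge s_1\ge s_2\ge s_3\ge1$. Hence
\[
\bx^\top\bK\bx\ge s_1^{1/3}|\xi_1\xi_2\xi_3|^{2/3}.
\]
It follows that the trace of $\bZ_{\mathrm{out}}$ on $\be_1^\perp$ is at most $\E[\|\bm g\|^2/\bx^\top\bK\bx]=O_D(s_1^{-1/3})$. By Cauchy--Schwarz,
\[
z\ge\frac{\beta(\E|g_1|)^2}{\E[\bx^\top\bK\bx]}\ge\frac{2\beta}{\pi\min\{Ds_1,\ \beta+D\}}.
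\]
The ratio of that trace to $z$ is thus $O_D(\beta^{-1/3})$, uniformly in $\bK$. As $\bZ_{\mathrm{out}}$ is positive semidefinite, for large $\beta$ we obtain
\[
\bZ_{\mathrm{out}}=z(\be_1\be_1^\top+\bE),\qquad z\ge\tfrac12,\qquad\|\bE\|\le\tfrac18,\qquad\be_1^\top\bE\be_1=0.
\]
Let $\bu_*$ be a unit vector spanning $L_*$, and let $\theta=\angle(\hat L,L_*)$. The next line is spanned by a top eigenvector of
\begin{equation}\label{eq:M}
\bM=\be_1\be_1^\top+\bE+r\bP_{L_*},\qquad r=\frac{\ds}{(D-1)\,z\,\bu_*^\top\bK\bu_*}\le\frac{2\ds}{3\sin^2\theta}.
\end{equation}

\textbf{Proof of (a):} Let $L_*=\spn(\be_1+\be_2)$. The commutator of $\be_1\be_1^\top$ and $\bP_{L_*}$ has norm $1/2$, so the commutator of $\bM$ and $\bP_{L_*}$ has norm at least $1/4$. The projector onto the next line commutes with $\bM$. If this line makes angle $\theta'$ with $L_*$, it follows that
\[
\tfrac14\le2\|\bM\|\sin\theta'\le2(r+2)\sin\theta'.
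\]
If $\sin\theta\ge16\ds$ and $\ds\le1/512$, then $8r\le1/(32\ds)$ and $16\le1/(32\ds)$. Hence $\sin\theta'\ge16\ds$, and (a) follows by induction.

\textbf{Proof of (b):} Let $L_*=\spn(\be_2)$. For $\ds<1$, the population TME exists and is unique up to scale~\cite[Theorem~4.9]{DPS}. It is diagonal, by symmetry under sign changes. By linear equivariance, it is obtained from the solution for $\beta=1$ by multiplying the first diagonal entry by $\beta$. For large $\beta$, we therefore have $\hat L^{(1)}=\spn(\be_1)$.

Whenever $\hat L=\spn(\be_1)$, the matrix \eqref{eq:M} is diagonal. Its first entry is one, and its other entries are at most $2/3+1/8<1$. Thus the line never changes. \qed

\section{Conclusion}\label{sec:concl}

When the outlier density has bounded type, no positive value of $\ds$ is a computational barrier. About $\sqrt N$ inliers suffice for exact recovery, and the algorithm needs no model for them. The main tool is identity \eqref{eq:cross}, which shows that all approximate solutions of a linear system agree on the logarithmic gradient of the outlier density.

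The result is not yet a practical substitute for STE. Step~1 uses moments of degree up to $10k$, and we have not optimized the powers of $D$ and $\kappa$. Our negative results for STE concern the population iteration with $d=1$. Lowering the degree for elliptical outliers, removing the dependence on $\kappa_{\mathrm{out}}$, and treating mixtures of several outlier densities remain open.

\appendix
\section{Proof of Auxiliary Lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $\bz\in\bx^\perp$, let
\[
\bm\psi(\bz)=\frac{(1-\|\bz\|^2)\bx+2\bz}{1+\|\bz\|^2},\qquad g(\bz)=(1+\|\bz\|^2)^mf(\bm\psi(\bz)).
\]
Then $\bc_{\bx,\bt}(\theta)=\bm\psi(\tan(\theta/2)\bt)$, and $g$ is a polynomial of degree at most $2m$. Let $B\subset\bx^\perp$ be the centered ball of radius $r=\tan(b/2)\in[b/2,1]$, and let $M=\max_B|g|$.

Chebyshev's growth bound on lines through the origin gives $|g(\bz)|\le M(2\|\bz\|/r)^{2m}$ outside $B$. Since $\bm\psi$ has dense image, $\|f\|_\infty\le(4/b)^{2m}M$. On $B$ we have $|g|\le2^m|f\circ\bm\psi|$. Consequently, for $u>0$,
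\[
E:=\big\{\bz\in B:|f(\bm\psi(\bz))|\le u^{2m}\|f\|_\infty\big\}\subseteq\big\{|g|\le(6u/b)^{2m}M\big\}.
\]
The Brudnyi--Ganzburg inequality~\cite{BG} states that
\[
\sup_B|g|\le\big(4n\,\mathrm{vol}(B)/\mathrm{vol}(E)\big)^{2m}\sup_E|g|
\]
for any polynomial $g$ of degree at most $2m$, convex body $B\subset\R^n$, and subset $E\subseteq B$ of positive volume. Hence $\mathrm{vol}(E)/\mathrm{vol}(B)\le24Du/b$.

If $\bz$ is uniform on $B$, then $2\arctan\|\bz\|$ has distribution function $F(\theta)=(\tan(\theta/2)/r)^{D-1}$, and $F'/F=(D-1)/\sin\theta$. On $[(1-1/D)b,b]$, we have $b/3\le\sin\theta\le b$. Thus $F\ge e^{-3}$ and $F'\ge e^{-3}D/(2b)$ on this interval, where the angle in the lemma has density $D/b$. The probability that $\tan(\theta/2)\bt\in E$ is therefore at most $48e^3Du/b\le Du/(c_0b)$. Take $u=c_0b\zeta/D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
If $\bx$ is uniform, the pair $(\bx,\bc_{\bx,\bt}(\theta))$ is exchangeable. Therefore
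\begin{equation}\label{eq:mean}
\varrho_\theta(\by)=\E_{\bt\perp\by}\,\varrho(\bc_{\by,\bt}(\theta)).
\end{equation}

(a) By \eqref{eq:type}, $\|\nabla\log\varrho\|\le\kappa D$. Thus $\varrho\le3\varrho_\theta$ for $0\le\theta\le b:=1/(\kappa D)$. Apply Lemma~\ref{lem:step} with $\zeta/3$ in place of $\zeta$, and average over $\bx\sim Q$. This proves the first assertion. For the second, apply the first to both $f$ and $g$ with $\zeta=1/4$. The two lower bounds then hold together on a set of $Q$-measure at least $1/2$.

(b) Fix orthonormal $\by,\bt$, and put $u(\theta)=\varrho(\bc_{\by,\bt}(\theta))$. Along this circle, $d/d\theta=\sum_ac_a\partial_a$, where $c_{(i,j)}=y_it_j-y_jt_i$ and $\sum_ac_a^2=1$. By \eqref{eq:type}, $u'/u=-\tilde V/\tilde W$ for trigonometric polynomials of degree at most $k$ that satisfy $|\tilde V|\le\kappa D$ and $1\le\tilde W\le\kappa$ on the real line.

A trigonometric polynomial of degree at most $k$ that is bounded by $M$ on $\R$ is bounded by $Me^{k|\operatorname{Im}\theta|}$ on $\mathbb C$. Let $r_0=1/(8k\kappa D)$. On the complex disc $|\theta|\le r_0$, we thus have $|\tilde V|\le2\kappa D$ and $|\tilde W'|\le2k\kappa$, and hence $|\tilde W|\ge1/2$. It follows that $u$ extends holomorphically to this disc, with $|u|\le e^{4\kappa Dr_0}u(0)\le2u(0)$.

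By Cauchy's estimates, $u$ differs from its Taylor polynomial of degree $2s-1$ by at most $4\cdot4^{-s}u(0)$ when $|\theta|\le r_0/2=sh_0$. That polynomial contributes nothing to the weighted sum, since $\sum_jw_jj^n=0$ for $0\le n<2s$. Therefore
\[
\Big|\sum_{|j|\le s}w_ju(jh)\Big|\le4(2s+1)4^{-s}\varrho(\by)\le4(2s+1)N^{-2}\varrho(\by).
\]
Averaging over $\bt$ and using \eqref{eq:mean} completes the proof.
\end{proof}

\end{document}
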